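# A Short Proof of the Law of the Iterated Logarithm for Nearest Neighbor Density Estimators with Radial Kernels of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralescu (1995) found the exact almost sure rate of convergence of multivariate nearest neighbor (nn) density estimators at a point. We prove his law of the iterated logarithm using no probabilistic theorems beyond Doob's inequalities and the Borel–Cantelli lemmas. One argument covers the uniform kernel and every spherically symmetric kernel whose profile has bounded support and bounded variation. The density need only be positive and continuous at the point. The number $k_n$ of neighbors must satisfy $k_n/n\to0$, $k_n/\log\log n\to\infty$, and $k_m\sim k_n$ when $m\sim n$; these conditions are weaker than the original ones. Bounded variation is used in the original proof for general kernels but is missing from the printed statement. We show that the statement is false without it.

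*AMS subject classifications:* 62G05, 60F15.

*Key words and phrases:* nearest neighbor, density estimators, law of the iterated logarithm, martingale inequalities.

## 1. Introduction and Background

A nearest neighbor density estimator lets the data decide how much to smooth at each point. Let $X_1,X_2,\dots$ be independent vectors in $\mathbf R^p$ with density $f$, and let $R_n$ be the distance from $x$ to the $k_n$th closest of $X_1,\dots,X_n$. For a kernel $K$ with integral 1, the nn estimator of $f(x)$ is

$$g_n(x)=\frac1{nR_n^p}\sum_{i=1}^nK\left(\frac{x-X_i}{R_n}\right).\tag{1.1}$$

Write $c_0$ for the volume of the unit ball. The uniform kernel on the closed unit ball gives the estimator of Loftsgaarden and Quesenberry (1965),

$$g_n^*(x)=\frac{k_n}{nc_0R_n^p}.\tag{1.2}$$

Moore and Yackel (1977) showed how to transfer consistency theorems from fixed bandwidth estimators to $g_n$. The exact pointwise rate is due to Ralescu (1995), who proved a law of the iterated logarithm (LIL) for $g_n^*$ in his Theorem 1 and for spherically symmetric kernels in his Theorem 2. He deduces the first result from Kiefer's (1972) LIL for intermediate order statistics. For the second he also uses the LIL for the tail empirical process, Stute's (1982) theorem on the oscillation modulus, and an extension of the LIL of Hall (1981), which rests on the Hungarian embedding.

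Another possible starting point is Mason's (1988) functional LIL for the tail empirical process, itself obtained by strong approximation. For its developments see Deheuvels and Mason (1994), Einmahl and Mason (1997), and Arcones (1997). The work closest to ours in method is that of Varron (2012). He obtains functional laws uniform in the bandwidth by combining blocking with a large deviation principle in function space, an oscillation inequality, and a maximal inequality in Banach spaces.

Our aim is a proof that needs none of these results. It is short because the stochastic part of $g_n$ can be handled knowing only that $R_n$ is asymptotic to a deterministic radius. A crude oscillation bound then lets us freeze the bandwidth over a block of sample sizes. What remains is a real random walk with bounded steps, and its moment generating function gives both halves of the LIL. The same lemma locates $R_n$ and yields the theorem of Kiefer that the original proof quotes.

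The individual devices are classical. The martingale in Lemma 1 and its use for exponential bounds are in Shorack and Wellner (1986, pp. 133, 444). Applying Doob's inequality once in each of two parameters is the device of Cairoli (1970). The blocking goes back to Kolmogorov. Our lower tail bound is Cramér's tilting argument, as used by Ellis (1984), written as one pointwise inequality.

Section 2 contains the probabilistic estimates and the LIL for $g_n^*$. Section 3 deduces the LIL for radial kernels of bounded support and bounded variation. It does so without the Lipschitz condition on $f$ and the stronger growth condition on $k_n$ that Ralescu imposes there. The Appendix, which neither theorem depends on, shows that bounded variation cannot simply be omitted. We do not treat Ralescu's separate result on censored data.

## 2. The LIL, Uniform Kernel Case

Throughout, $x$ is fixed, $f$ is continuous at $x$, and $f(x)>0$. Put $\gamma=c_0f(x)$ and $Y_i=\|X_i-x\|$. The distribution function $H$ of $Y_1$ is continuous. Hence the $Y_i$ are a.s. distinct and positive, and the $U_i=H(Y_i)$ are independent and uniform on $(0,1)$. Integrating $f$ over a spherical shell gives

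$$H(r)-H(s)=(\gamma+o(1))(r^p-s^p)\qquad\text{as } r,s\to0,\quad r,s\ge0.\tag{2.1}$$

In particular, $H$ is strictly increasing near 0. We assume that

$$\frac{k_n}n\to0,\qquad \frac{k_n}{\log\log n}\to\infty,\qquad \frac{k_m}{k_n}\to1\ \text{ as } n\to\infty \text{ with } \frac mn\to1.\tag{2.2}$$

For large $n$, define $b_n$ by $H(b_n)=k_n/n$, so that $\gamma b_n^p\sim k_n/n$. Let $\bar g_n(x)=k_n/(nc_0b_n^p)$.

**Theorem 1.** *If $f$ is continuous and positive at $x$ and (2.2) holds, then*

$$\limsup_{n\to\infty}\pm\sqrt{\frac{k_n}{2\log\log n}}\,[g_n^*(x)-\bar g_n(x)]=f(x)\qquad a.s.\tag{2.3}$$

The proof uses two lemmas, both under the assumptions of the theorem. Set

$$L_n=\log\log n,\qquad a_n=\sqrt{2k_nL_n},\qquad D_m(t)=\sum_{i=1}^m(1\{U_i\le t\}-t).$$

Then $L_n=o(a_n)$ and $a_n=o(k_n)$, and the norming factor in (2.3) is $k_n/a_n$.

Call an integer sequence $(n_j)$ *sparse* if $L_{n_j}\sim\log j$. For such a sequence, $\sum_j\exp\{-(c+o(1))L_{n_j}\}$ converges if $c>1$ and diverges if $c<1$. We shall use the sparse sequences $\lceil e^{j/\log j}\rceil$ and $j!$.

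We also recall Doob's inequalities. If a nonnegative submartingale, right-continuous when time is continuous, has last element $N$ and supremum $N^*$, then $P\{N^*\ge y\}\le EN/y$ and $E(N^*)^2\le4EN^2$.

**Lemma 1.** *Fix $B>0$ and a sparse sequence $(n_j)$. Let $\omega_n(\varepsilon)$ be the supremum of $|D_m(t)-D_m(s)|$ over $m\le n$ and $s,t\in[0,Bk_n/n]$ with $|t-s|\le\varepsilon^2k_n/n$. Then*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{j\to\infty}\ \omega_{n_j}(\varepsilon)/a_{n_j}=0\qquad a.s.$$

*Proof.* Fix $\varepsilon>0$ and put $q=\varepsilon^2k_n/n$ and $\lambda=2L_n/(\varepsilon a_n)$. Both are at most $1/2$ for large $n$. Let

$$W(s)=\max_{m\le n}\sup_{0\le t\le q}|D_m(s+t)-D_m(s)|.$$

The sequence $\sup_{t\le q}e^{\lambda|D_m(t)|}$ is a submartingale in $m$. Also,

$$M(t)=\frac{D_n(t)}{1-t}=\sum_{i=1}^n\left(1-\frac{1\{U_i>t\}}{1-t}\right)$$

is a martingale in $t$, because $P\{U_i>t\mid U_i>s\}=(1-t)/(1-s)$ for $s<t$. Apply Doob's first inequality in $m$, and then his second to $e^{\lambda|M(t)|/2}$:

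$$\begin{aligned}
P\{W(0)\ge5\varepsilon a_n\}&\le e^{-10L_n}E\sup_{t\le q}e^{\lambda|D_n(t)|}\le4e^{-10L_n}Ee^{2\lambda|D_n(q)|}\\
&\le8e^{-10L_n+4\lambda^2nq}=8e^{-2L_n}.
\end{aligned}$$

The third inequality uses the binomial bound $Ee^{\theta D_n(q)}\le e^{nq(e^\theta-1-\theta)}\le e^{nq\theta^2}$, valid for $|\theta|\le1$.

Replacing $U_i$ by $U_i-s$ modulo 1 shows that $W(s)$ has the law of $W(0)$ when $s+q\le1$. By the Borel–Cantelli lemma, a.s. for all large $n=n_j$ we have $W(lq)<5\varepsilon a_n$ for every integer $0\le l\le B/\varepsilon^2$. Two points at distance at most $q$ lie in equal or adjacent intervals $[lq,(l+1)q]$, so $\omega_n(\varepsilon)\le15\varepsilon a_n$. Since $\omega_n$ is monotone, it suffices to let $\varepsilon\downarrow0$ along a sequence. ∎

Now let $\mu$ be a finite signed measure on a bounded interval $[0,A]$, and put $\varphi(y)=\mu([y,\infty))$. Point masses are enough for Theorem 1; general $\mu$ will serve in Section 3. Define

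$$S_m(h)=\sum_{i=1}^m\varphi(Y_i/h)-m\int_0^\infty\varphi(t/h)\,dH(t),\qquad \sigma^2=\int_0^\infty pz^{p-1}\varphi^2(z)\,dz.$$

**Lemma 2.** *Suppose $\sigma>0$. With probability one, simultaneously for all sequences $h_n\sim b_n$,*

$$\limsup_{n\to\infty}\pm S_n(h_n)/a_n=\sigma.\tag{2.4}$$

*Proof.* Replacing $\varphi$ by $\pm\varphi/\sigma$, we may take the plus sign and $\sigma=1$.

*Freezing the bandwidth.* For small $h$,

$$S_m(h)=\int D_m(H(hz))\,\mu(dz).$$

Suppose $h/b_n\to1$. By (2.1), uniformly in $z\in[0,A]$, the numbers $H(hz)$ and $H(b_nz)$ differ by $o(k_n/n)$ and are eventually at most $(A^p+1)k_n/n$. So for any given sparse sequence, Lemma 1 yields

$$\max_{m\le n}|S_m(h)-S_m(b_n)|=o(a_n)\qquad\text{as } n=n_j\to\infty,\ h/b_n\to1,\tag{2.5}$$

outside a null set that does not depend on $h$.

*The frozen walk.* For fixed $n$, the sequence $T_{m,n}=S_m(b_n)/a_n$ is a centered random walk in $m$. We have $E\varphi(Y_1/b_n)=O(k_n/n)$ and

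$$E\varphi^2(Y_1/b_n)=b_n^p\int\varphi^2(\|u\|)f(x+b_nu)\,du\sim\gamma b_n^p\sim k_n/n.$$

Thus $\xi=S_1(b_n)$ has mean zero and variance asymptotic to $k_n/n$. Since $\xi$ is bounded uniformly in $n$, Taylor's formula gives $\log Ee^{\theta\xi}=(\frac12+O(|\theta|))\theta^2E\xi^2$ as $\theta\to0$. Taking $\theta=2\lambda L_n/a_n$, we get for each fixed real $\lambda$, uniformly in $m\le n$,

$$\log E\exp(2\lambda L_nT_{m,n})=(\lambda^2m/n+o(1))L_n.\tag{2.6}$$

*Upper bound.* Let $n=n_j=\lceil e^{j/\log j}\rceil$ and $\lambda>1$. Doob's first inequality and (2.6) give

$$P\Big\{\max_{m\le n}T_{m,n}\ge\lambda\Big\}\le\exp\{-(\lambda^2+o(1))L_n\},$$

which is summable in $j$. Uniformly in $n_{j-1}<m\le n_j$ we have $m\sim n$, and therefore $a_m\sim a_n$ and $h_m\sim b_m\sim b_n$ by (2.2). The Borel–Cantelli lemma and (2.5) now give $\limsup_m S_m(h_m)/a_m\le\lambda$.

*Lower bound.* Let $n=j!$, $m=(j-1)!$, and $L=L_n$. The variables $Z_j=T_{n,n}-T_{m,n}$ involve disjoint parts of the sample, so they are independent. Since $Z_j$ has the law of $T_{n-m,n}$, (2.6) gives $Ee^{2\lambda LZ_j}=e^{(\lambda^2+o(1))L}$ for every real $\lambda$.

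For $c,\eta>0$ and all real $z$,

$$e^{2Lcz}\le e^{2Lc(c+\eta)}1\{z>c-\eta\}+e^{2L(c+\eta)(z-\eta)}+e^{2L(c-\eta)(z+\eta)}.$$

Indeed, the three terms dominate the left side when $|z-c|<\eta$, $z\ge c+\eta$, and $z\le c-\eta$, respectively. Put $z=Z_j$ and take expectations. The left side becomes $e^{(c^2+o(1))L}$. Each of the last two terms becomes $e^{(c^2-\eta^2+o(1))L}$, which is negligible in comparison. Hence

$$P\{Z_j>c-\eta\}\ge\exp\{-(c^2+2c\eta+o(1))L\}.\tag{2.7}$$

Take $0<\eta<1$ and $c=1-\eta$, so that $c^2+2c\eta=1-\eta^2<1$. By the second Borel–Cantelli lemma, $Z_j>1-2\eta$ infinitely often a.s. Next, Markov's inequality and (2.6) with $\lambda=-1/\eta$ give $P\{T_{m,n}\le-\eta\}\le e^{-(2+o(1))L}$, which is summable. So $T_{n,n}>1-3\eta$ for infinitely many $j$ a.s., and (2.5) gives $\limsup_nS_n(h_n)/a_n\ge1-3\eta$.

Finally, let $\lambda\downarrow1$ in the upper bound and $\eta\downarrow0$ in the lower bound, along sequences. None of the exceptional null sets depends on $(h_n)$. ∎

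*Proof of Theorem 1.* Apply Lemma 2 with $\varphi=1_{[0,\rho]}$ and $h_n=b_n$, for each rational $\rho>0$. Almost surely, the number of $i\le n$ with $Y_i\le\rho b_n$ is

$$nH(\rho b_n)+O(a_n)\sim\rho^pk_n.$$

This is eventually above $k_n$ if $\rho>1$ and below $k_n$ if $\rho<1$. Hence $R_n\sim b_n$ a.s., and we may take $h_n=R_n$ in Lemma 2.

For $\varphi=1_{[0,1]}$ we have $\sigma=1$ and, by (2.1),

$$S_n(R_n)=k_n-nH(R_n)=n[H(b_n)-H(R_n)]=(1+o(1))\,k_n\left(\frac{b_n^p}{R_n^p}-1\right).$$

Therefore

$$\limsup_{n\to\infty}\pm\frac{k_n}{a_n}\left(\frac{b_n^p}{R_n^p}-1\right)=1\qquad\text{a.s.}\tag{2.8}$$

Since $g_n^*(x)-\bar g_n(x)=\bar g_n(x)(b_n^p/R_n^p-1)$ and $\bar g_n(x)\to f(x)$, (2.3) follows. ∎

As in Ralescu (1995), a bound on the bias allows centering at $f(x)$.

**Corollary.** *Under the assumptions of Theorem 1, suppose also that $f(u)-f(x)=O(\|u-x\|)$ as $u\to x$ and that*

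$$k_n^{p+2}/(n^2L_n^p)\to0.\tag{2.9}$$

*Then (2.3) holds with $f(x)$ in place of $\bar g_n(x)$.*

*Proof.* The number $\bar g_n(x)$ is the average of $f$ over the ball of radius $b_n$ about $x$. It therefore differs from $f(x)$ by $O(b_n)=O((k_n/n)^{1/p})$, which is $o(a_n/k_n)$ by (2.9). ∎

*Remarks.*

1. Ralescu's Theorem 1 assumes $k_n\uparrow\infty$, $k_n/n\sim\delta_n\downarrow0$, and $n\delta_n/L_n\uparrow\infty$. These imply (2.2), since the first two give $1\le k_m/k_n\le(1+o(1))m/n$ for $m\ge n$.

2. The variable $H(R_n)$ is the $k_n$th order statistic of $U_1,\dots,U_n$. The relation $\limsup\pm[k_n-nH(R_n)]/a_n=1$ obtained above is thus the result of Kiefer (1972) on which the original proof rests.

3. Under monotonicity assumptions on $k_n$ and $k_n/n$, Lemma 2 can also be deduced from Mason's (1988) functional LIL. What we offer is its direct proof.

## 3. Kernel-Type NN Estimators

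Let $K(u)=K_0(\|u\|)$ with $\int K=1$; the kernel need not be nonnegative. The centering is now

$$\bar g_n(x)=\frac1{b_n^p}\int_0^\infty K_0(t/b_n)\,dH(t),$$

which agrees with that of Section 2 for the uniform kernel.

**Theorem 2.** *Let $K_0$ have bounded support and bounded variation. If $f$ is continuous and positive at $x$ and (2.2) holds, then*

$$\limsup_{n\to\infty}\pm\sqrt{\frac{k_n}{2\log\log n}}\,[g_n(x)-\bar g_n(x)]=c_0f(x)\sqrt{\int_0^\infty pz^{p-1}K_0^2(z)\,dz}\qquad a.s.\tag{3.1}$$

*Proof.* The left-continuous version of $K_0$ has the form $\varphi(y)=\mu([y,\infty))$ for $y>0$, with $\mu$ as in Lemma 2. We have $\sigma>0$ because $\int K=1$.

The functions $\varphi$ and $K_0$ differ on a countable set, which the ratios $Y_i/Y_l$ with $i\ne l$ a.s. avoid. Replacing $K_0$ by $\varphi$ thus affects only the term with $Y_i=R_n$ in (1.1). This changes $g_n(x)$ by $O(1/k_n)=o(a_n/k_n)$ and leaves $\bar g_n(x)$ unchanged. So we may assume $K_0=\varphi$. Then

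$$g_n(x)-\bar g_n(x)=\frac{S_n(R_n)}{nR_n^p}+\int\left[\frac{H(R_nz)}{R_n^p}-\frac{H(b_nz)}{b_n^p}\right]\mu(dz).\tag{3.2}$$

Since $R_n\sim b_n$ and $nR_n^p\sim k_n/\gamma$, Lemma 2 shows that the first term, multiplied by $\pm k_n/a_n$, has upper limit $\gamma\sigma$. This is the right side of (3.1).

By (2.1), uniformly in $z\in[0,A]$, the integrand in (3.2) equals

$$\frac{H(R_nz)-H(b_nz)}{R_n^p}+\frac{H(b_nz)}{b_n^p}\left(\frac{b_n^p}{R_n^p}-1\right)=(-\gamma+\gamma+o(1))\,z^p\left(\frac{b_n^p}{R_n^p}-1\right).$$

By (2.8), the integral is therefore $o(a_n/k_n)$ a.s. ∎

*Remarks.*

4. Ralescu's Theorem 2 assumes that $f$ is Lipschitz near $x$, that $k_n\uparrow\infty$ and $k_n/n\sim\delta_n\downarrow0$, that $\delta_m\sim\delta_n$ when $m\sim n$, and that $(\log(n/\delta_n))^4/(n\delta_nL_n)\to0$. These imply our conditions on $f$ and $k_n$, as in Remark 1. Under the milder conditions on $k_n$ of his Theorem 1, his Remark 7 gives only the order $O(a_n/k_n)$.

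5. The printed statement of that theorem asks only that $K_0$ have bounded support and be continuous a.e. Its proof, however, integrates against $dK_0$ and invokes a lemma that assumes bounded variation. Some such hypothesis is necessary. *For $p=1$, $x=0$, $f$ uniform on $[-1,1]$, and $k_n=\lfloor\sqrt n\rfloor$, there is a bounded, nonnegative, a.e. continuous $K_0$, supported on $[0,1]$ and with $\int K=1$, for which (3.1) fails.* This example satisfies all the conditions in Remark 4. The proof is in the Appendix.

6. The Corollary extends to the kernels of Theorem 2. Under its assumptions, $\bar g_n(x)-f(x)=\int K(u)[f(x+b_nu)-f(x)]\,du=O(b_n)$.

## Appendix

### A.1. Proof of Remark 5

Here $H(r)=r$ on $[0,1]$ and $b_n=k_n/n$. Let $\mathcal B$ be the space of bounded, Borel, a.e. continuous functions $\psi$ on $[0,\infty)$ that vanish on $[1,\infty)$ and have integral zero. It is a Banach space under the supremum norm. Put

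$$V_n(\psi)=\frac1{a_n}\sum_{i=1}^n\psi(Y_i/R_n),\qquad V(\psi)=\sup_{n\ge3}|V_n(\psi)|.$$

If $\|\psi\|\le1/4$, then $K_0=\frac12 1_{[0,1]}+\psi$ is a kernel of the required type, and

$$g_n(0)-\bar g_n(0)=\left[g_n^*(0)-\tfrac12\right]+\frac{a_n}{nR_n}V_n(\psi).$$

The bracket is $O(a_n/k_n)$ by Theorem 1, and $nR_n\sim k_n$. By scaling, it suffices to find $\psi\in\mathcal B$ with $P\{V(\psi)=\infty\}>0$.

Suppose there is none. We use the category argument of Banach (1926). The sets $\{\psi:P\{V(\psi)>l\}\le1/4\}$, $l=1,2,\dots$, cover $\mathcal B$. They are closed by Fatou's lemma, since $V$ is lower semicontinuous in $\psi$. By Baire's theorem one of them contains a closed ball, with center $\psi_0$ and radius $r>0$, say. As $rV(\psi)\le V(\psi_0+r\psi)+V(\psi_0)$, there is $y>0$ such that

$$P\{V(\psi)>y\}\le\tfrac12\qquad\text{for all }\psi\in\mathcal B\text{ with }\|\psi\|\le1.\tag{A.1}$$

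We contradict (A.1) with a rapidly oscillating $\psi$. Let $n=j^8$. By (2.8), $R_n=j^{-4}(1+o(1/j))$ a.s., so these radii are eventually strictly decreasing. Choose $j_0\ge2$ so that the radii with $j\ge j_0$ are distinct with probability greater than $0.9$.

Let $Z_j'$ be independent variables such that $a_nZ_j'$ is a sum of $k_n-1$ independent fair signs. Then

$$\log Ee^{2\lambda L_nZ_j'}=(k_n-1)\log\cosh(2\lambda L_n/a_n)=(\lambda^2+o(1))L_n.$$

This is the only property used to derive (2.7). Taking $c=y+1$ and $\eta=1$ there gives $P\{Z_j'>y\}\ge(8\log j)^{-C}$ for some constant $C$ and all large $j$. These bounds have infinite sum, so we can fix $J$ with

$$P\Big\{\max_{j_0\le j\le J}Z_j'>y\Big\}>0.9.$$

Consider the finitely many ratios $Y_i/R_n<1$ with $i\le n=j^8$ and $j_0\le j\le J$. When the radii are distinct, these ratios are a.s. distinct, since they have the form $Y_i/Y_l$ for distinct ordered pairs with $i\ne l$. Partition $[0,1)$ into equal half-open intervals so short that, with probability greater than $0.8$, no two of the ratios share an interval.

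Give each interval a fair sign $\epsilon$, independently of the other signs and of the sample. Let $\psi$ equal $\epsilon$ on the left half of that interval and $-\epsilon$ on the right half. Then $\psi\in\mathcal B$ and $\|\psi\|=1$. Given a sample whose ratios occupy different intervals, the vector $(V_{j^8}(\psi))_{j_0\le j\le J}$ has the law of $(Z_j')_{j_0\le j\le J}$. Hence $V(\psi)>y$ with joint probability greater than $0.72$. By Fubini's theorem, some fixed choice of signs violates (A.1). ∎

## References

[1] Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2**, no. 5, 1–39.

[2] Banach, S. (1926). Sur la convergence presque partout de fonctionnelles linéaires. *Bull. Sci. Math.* **50** 27–32, 36–43.

[3] Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. In *Séminaire de Probabilités IV*, Lecture Notes in Math. **124**, pp. 1–27. Springer, Berlin.

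[4] Deheuvels, P., and Mason, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

[5] Einmahl, U., and Mason, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

[6] Ellis, R. S. (1984). Large deviations for a general class of random vectors. *Ann. Probab.* **12** 1–12.

[7] Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. verw. Gebiete* **56** 47–61.

[8] Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 227–244. Univ. of California Press, Berkeley.

[9] Loftsgaarden, D. O., and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

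[10] Mason, D. M. (1988). A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* **24** 491–506.

[11] Moore, D. S., and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5** 143–154.

[12] Ralescu, S. S. (1995). The law of the iterated logarithm for the multivariate nearest neighbor density estimators. *J. Multivariate Anal.* **53** 159–179.

[13] Shorack, G. R., and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

[14] Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

[15] Varron, D. (2012). Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.
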